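\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cM}{\mathcal{M}}

\begin{document}

\title{Regularity of Solutions to Higher-Order Integral Functionals:
Which Tonelli--Morrey Conditions Can Be Dropped}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent\emph{We determine the sets of variables in which a superlinear
Lagrangian of order $m$ may be merely Borel measurable without loss of the
essential boundedness of the $m$-th derivative of minimizers. Apart from the
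highest derivative, one may choose any single variable, or any set of
derivatives of order $m-1$. In particular, scalar problems with a locally
bounded superlinear Borel Lagrangian $\cL(x,\ddot x)$, or
$\cL(x^{(j)},x^{(m)})$, have only regular minimizers. For every other set of
variables, a polynomial Lagrangian exhibits the Lavrentiev phenomenon.}
\end{abstract}

\section{Introduction}

Let $m,n\ge1$ and let $\cL(t,x^0,\dots,x^m)$ be a real function on
$[a,b]\times\R^{(m+1)n}$. We study the minimizers of
\begin{equation}\label{Pm}
\cJ[x]=\int_a^b\cL\bigl(t,x(t),\dot x(t),\dots,x^{(m)}(t)\bigr)\,dt
\tag{$P_m$}
\end{equation}
among the functions $x\in W^{m,1}([a,b];\R^n)$ for which
$x,\dot x,\dots,x^{(m-1)}$ are prescribed at $a$ and at $b$. Tonelli's direct
method gives a minimizer when $\cL$ is lower semicontinuous, and convex and
superlinear in $x^m$ \cite{Cesari,Ioffe}. This minimizer may lie outside
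$W^{m,\infty}$ and violate the classical necessary conditions. The infimum
over $W^{m,\infty}$ may even exceed the minimum, which is the Lavrentiev
phenomenon \cite{BM,Mania}.

The usual remedy is a condition of Tonelli--Morrey type, such as
\begin{equation}\label{TM}
\Bigl|\frac{\partial\cL}{\partial q}\Bigr|\le c\,(1+|\cL|),
\end{equation}
or, more generally, an integrable Lipschitz bound near the minimizer. It is
imposed for $q$ in some list of the variables. For $m=1$ two lists are known
to suffice: the components of $x^0$, or the time $t$ alone \cite{CV85}. In
particular, autonomous first-order problems have Lipschitz minimizers, even
for Borel Lagrangians \cite{AAB,DMF}.

For $m\ge2$ autonomy is not enough. Clarke and Vinter \cite{CV90} found an
autonomous second-order problem with a singular minimizer, and Sarychev
\cite{Sarychev} found one with a Lavrentiev gap. Regularity does hold under
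conditions on $x^0,\dots,x^{m-1}$, with $t$ left out of the list \cite{CV90};
see \cite{SaT} for conditions of another form. Sidi Ammi and Torres
\cite{ST} considered autonomous $C^1$ Lagrangians with $m=2$. Their main
theorem states that minimizers in $W^{2,2}$ belong to $W^{2,\infty}$ if the
partial derivatives of $\cL$ in $x$, $\dot x$ and $\ddot x$ all have $L^2$
majorants near the minimizer and
\begin{equation}\label{SAT}
\Bigl|\frac{\partial\cL}{\partial\ddot x}\Bigr|\ge c_1|\ddot x|+c_2,
\qquad c_1,c_2>0 .
\end{equation}
Higher orders are treated in \cite{ST2}. Later, Gavriel and Vinter \cite{GV}
and Gavriel, Lopes and Vinter \cite{GLV} reduced the integrability hypotheses
of \cite{CV90}. The closest result to ours is that of Bernis, Bettiol and
Mariconda \cite{BBM}. It covers Borel Lagrangians, with conditions only on
$t,x^0,\dots,x^{m-2}$. For the Lavrentiev phenomenon, the corresponding case
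of Lagrangians $\cL(x^{(m-1)},x^{(m)})$ had been treated by Ferriero
\cite{Ferriero}.

Thus one may leave out either the first or the last entry of
$t,x^0,\dots,x^{m-1}$, as for $m=1$. To our knowledge, no general theorem
allows an intermediate entry to be left out, not even for scalar Lagrangians
$\cL(x,\ddot x)$. We prove that \emph{any one} scalar variable may be left
out, for all $m$ and $n$. No continuity is needed in that variable, and
neither continuity nor convexity is needed in $x^m$. We also prove that two
variables can be left out together only if both are components of $x^{m-1}$.
This gives a complete classification (Theorem~\ref{main}). For scalar
autonomous second-order problems it means that, of the three majorants in
\cite{ST}, either the one for $x$ or the one for $\dot x$ is enough, and
\eqref{SAT} can be replaced by superlinearity of $\cL$.

The new parts of the classification are the intermediate variables and the
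counterexamples for all remaining pairs. The cases of $t$ and of $x^{m-1}$
are in substance those of \cite{CV90} and \cite{BBM,GLV,GV}. We include short
proofs of them in order to have them for all $n$ under one set of hypotheses.
Those papers also have features that we do not pursue, such as the extended
values and slow growth allowed in \cite{BBM}.

\section{Outline of the paper and hypotheses}

Suppose that $\cL$ is only measurable in $x^{(m)}$ and in one scalar
derivative $y$ of $x$. A competitor can then be compared with $x$ only if it
runs through the same pairs $(y,x^{(m)})$ outside a small set. It must
therefore come from a change of the independent variable, and the equation
for this change is singular where $\dot y=0$. In Section~\ref{sec:var} we
solve that equation, with bounds that do not depend on how the zeros of
$\dot y$ cluster. In Section~\ref{sec:reg} we combine this with an energy
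estimate at a scale determined by the derivatives of $y$, and prove the
regularity theorem.

Changes of the independent variable are a classical tool in this subject
\cite{AAB,Cesari,GV,ST}. The use of needle variations together with Brouwer's
theorem goes back to \cite{Pontryagin}.

We write $\cL=\cL(z,w)$, where $z=(t,x^0,\dots,x^{m-1})$ and $w=x^m$. The
$1+mn$ scalar coordinates $t$, $x_i^j$ of $z$ are called \emph{variables},
and
\[
S_{\rm top}=\{x_1^{m-1},\dots,x_n^{m-1}\}.
\]
For a given $x\in W^{m,1}$ we put
\[
z(t)=(t,x(t),\dots,x^{(m-1)}(t)),\qquad w(t)=x^{(m)}(t),\qquad
\ell(t)=\cL(z(t),w(t)),
\]
and call $z(\cdot)$ the jet of $x$. Let $S$ be a set of variables. Our
hypotheses are the following.

\begin{description}
\item[$(H)$] $\cL$ is Borel and bounded on bounded sets, and
$\cL(z,w)\ge\Theta(|w|)$, where $\Theta$ is bounded below and
$\Theta(r)/r\to+\infty$ as $r\to\infty$.

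\item[$(T_S)$] There are $\varepsilon_0>0$ and a nonnegative
$\kappa\in L^1(a,b)$ such that, for a.e.\ $t$,
\[
\cL(z',w(t))\le\cL(z(t),w(t))+\kappa(t)\,|z'-z(t)|
\]
whenever $z'\in[a,b]\times\R^{mn}$, $|z'-z(t)|\le\varepsilon_0$, and the
variables in $S$ have the same values at $z'$ as at $z(t)$.
\end{description}

\begin{remark}\label{rem:T}
Condition $(T_S)$ gets weaker as $S$ grows. It holds with $\kappa=0$ if $\cL$
depends only on $w$ and on the variables in $S$. Under $(H)$, it also holds
for every $x$ with $\cJ[x]<\infty$ if $\cL$ is $C^1$ in the variables
$q\notin S$ and satisfies \eqref{TM} for these $q$, with $c$ uniform for $z$
in bounded sets. This follows from Gronwall's lemma on the segment from
$z(t)$ to $z'$.
\end{remark}

Under $(H)$ the infimum of \eqref{Pm} is finite, since there are admissible
polynomials. Adding a constant, we assume $\Theta\ge0$. We extend $\cL$ to
all $t\in\R$ by projecting $t$ onto $[a,b]$, which preserves $(H)$ and
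$(T_S)$. The measure of a set $E$ is $|E|$, and its indicator function is
$\chi_E$.

\section{Variations by change of the independent variable}\label{sec:var}

Put $F(z,w)=(1,x^1,\dots,x^{m-1},w)$. An \emph{arc} on a compact interval is
a triple $(Z,U,\mu)$ of measurable functions such that $Z$ is absolutely
continuous, $\mu\ge1/2$, $\mu(1+|U|)\in L^1$, and
\[
Z'=\mu F(Z,U)\quad\text{a.e.}
\]
The first coordinate $T$ of $Z$ satisfies $T'=\mu$. With $T$ as independent
variable, $Z$ becomes the jet of a $W^{m,1}$ function with $m$-th derivative
$U\circ T^{-1}$. The integral of $\cL$ along this function is
$\int\mu\cL(Z,U)$, which we call the \emph{cost} of the arc. Arcs can be
concatenated. If $x$ is a minimizer, no arc from $z(a)$ to $z(b)$ costs less
than $\int_a^b\ell$.

We record two estimates for an arc on $I\subset[a,b]$ with $\mu\le2$. If
$Z=z$ at the left end of $I$, then Gronwall's lemma gives
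\begin{equation}\label{gron}
\|Z-z\|_\infty\le C\Bigl(\|\mu-1\|_\infty\int_I(1+|w|)+\|U-w\|_1\Bigr),
\end{equation}
because $F$ is affine. Next, assume $(H)$ and $(T_S)$. Suppose that
$\|Z-z\|_\infty\le\varepsilon_0$, that the variables in $S$ agree on $Z$ and
$z$, and that $U=w$ outside a set $E'$ on which $|U|\le M$. Then
\begin{equation}\label{cost}
\int_I\mu\cL(Z,U)\le\int_{I\setminus E'}\ell+\|\mu-1\|_\infty\int_I\ell
+2\|\kappa\|_1\|Z-z\|_\infty+C_M|E'| .
\end{equation}
The constants $C$ and $C_M$ do not depend on $I$ or on the arc.

\subsection{Restoring the boundary conditions}

We use Brouwer's theorem in this form: if $\Gamma$ is continuous on a compact
convex set $K\subset\R^N$ and $\alpha-\Gamma(\alpha)\in K$ for all
$\alpha\in K$, then $\Gamma$ has a zero.

If $\tau$ is a density point of a set $A$ and $\sigma\ge0$ is small, let
$A(\tau,\sigma)=A\cap[\tau,\tau+r]$, where $r\ge0$ is the least number for
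which this set has measure $\sigma$. Then $r\to0$ as $\sigma\to0$. For an
interval $G=[s_0,s_1]$ of length $h$, put
\[
\varphi_j(s)=\Bigl(\frac{s-s_0}{h}\Bigr)^j,\qquad
\cM u=\Bigl(\int_G\varphi_j\,u\Bigr)_{0\le j<m}\in\R^{mn}.
\]

\begin{lemma}\label{needle}
Let $A\subset G$ and $|A|\ge h/2$. There is a continuous map
$\alpha\mapsto u_\alpha\in L^1(G;\R^n)$, defined near $0\in\R^{mn}$, such that
\[
|u_\alpha|\le\chi_A,\qquad |\{u_\alpha\ne0\}|\le C(m,n)|\alpha|,\qquad
\cM u_\alpha=\alpha+o(|\alpha|).
\]
\end{lemma}

\begin{proof}
Choose successively density points $\tau_1,\dots,\tau_m$ of $A$ at mutual
distances at least $h/(4m)$. The Vandermonde system
$\alpha_j=\sum_l\varphi_j(\tau_l)\beta_l$, $0\le j<m$, defines
$\beta_l\in\R^n$ with $|\beta_l|\le C(m,n)|\alpha|$. Take
$u_\alpha=\sum_{\beta_l\ne0}\frac{\beta_l}{|\beta_l|}
\chi_{A(\tau_l,|\beta_l|)}$.
\end{proof}

Let $2\le d\le m$ and $y=x_1^{(m-d)}$. Then $y$ and $\dot y$ are coordinates
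of the jet of $x$. We call the corresponding coordinates in $\R^{1+mn}$ the
$y$-coordinate and the $\dot y$-coordinate.

\begin{lemma}\label{repair}
For each $B\ge1$ there is $\varepsilon_1=\varepsilon_1(m,n,B)\in(0,1]$ with
the following property. Let $G=[s_0,s_1]$ have length $h\le1$, let
$A\subset G$ with $|A|\ge h/2$, and let $x\in W^{m,1}(G;\R^n)$ satisfy
\[
|z|\le B,\qquad |\dot y|\ge1/B\quad\text{on }G,\qquad
\int_G|w|\le\varepsilon_1 .
\]
Let $e_0,e_1\in\R^{1+mn}$ have zero $y$-coordinate, and let
$\delta=|e_0|+|e_1|$ be small enough (depending on $x$ and $A$). Then there
is an arc $(Z,w+u,\mu)$ on $G$ from $z(s_0)+e_0$ to $z(s_1)+e_1$, whose
$y$-coordinate is $y$, such that $|u|\le\chi_A$ and
\[
\|Z-z\|_\infty+\|\mu-1\|_\infty+|\{u\ne0\}|\le C(m,n,B,h)\,\delta .
\]
\end{lemma}

\begin{proof}
Let $Z^{\dot y}$ be the $\dot y$-coordinate of $Z$, and solve
\[
Z'=\mu F(Z,w+u_\alpha),\qquad \mu=\dot y/Z^{\dot y},\qquad
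Z(s_0)=z(s_0)+e_0 .
\]
For $\alpha=0$ and $e_0=0$ the solution is $z$. Within distance $1/(2B)$ of
$z(s)$, the right-hand side is Lipschitz in $Z$ with constant
$C(m,n,B)(1+|w(s)|)$. So for small $\alpha$ and $e_0$ the solution exists on
$G$, depends continuously on $\alpha$, and satisfies
\begin{equation}\label{r1}
\|Z-z\|_\infty+\|\mu-1\|_\infty\le C(m,n,B)(|e_0|+|\alpha|).
\end{equation}
Its $y$-coordinate has derivative $\mu Z^{\dot y}=\dot y$, so it equals $y$.

Define $\Psi=(\Psi_j)_{0\le j<m}$ by
$\Psi_j(z)=\sum_{i=0}^j(-1)^i\varphi_j^{(i)}(t)\,x^{m-1-i}$. Along every arc,
$\Psi_j(Z)'=\mu\varphi_j(T)U$. Put
$\Gamma(\alpha)=\Psi(Z(s_1))-\Psi(z(s_1)+e_1)$. Up to an error at most
$C(m,n,B,h)\delta$, the vector $\Gamma(\alpha)$ equals
\[
\cM u_\alpha+\Bigl(\int_G\bigl(\mu\varphi_j(T)-\varphi_j(s)\bigr)
(w+u_\alpha)\,ds\Bigr)_{0\le j<m}.
\]
Since $|T(s)-s|\le|e_0|+h\|\mu-1\|_\infty$, we have
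$|\mu\varphi_j(T)-\varphi_j(s)|\le C(m)(\|\mu-1\|_\infty+|e_0|/h)$. With
\eqref{r1} this gives
\[
|\Gamma(\alpha)-\alpha|\le C_1\delta+C_2\varepsilon_1|\alpha|+o(|\alpha|),
\]
where $C_1=C_1(m,n,B,h)$, and $C_2=C_2(m,n,B)\ge1$ does not depend on $h$.
Take $\varepsilon_1=1/(4C_2)$. For small $\delta$, Brouwer's theorem gives a
zero of $\Gamma$ with $|\alpha|\le2C_1\delta$.

The map $\Psi$ is constant along the jet of any polynomial of degree less
than $m$. Its value determines the polynomial, as one sees at $t=s_0$. Hence
$Z(s_1)$ and $z(s_1)+e_1$ lie on the jet of one polynomial, at two times
close to $s_1$. For small $\delta$, the $\dot y$-coordinate of that jet does
not vanish between these times. The two points have the same $y$-coordinate,
so they coincide.
\end{proof}

\subsection{Passing through the zeros of $\dot y$}

Let $J$ be a compact interval and let $\pi(t)=\prod_{i=1}^k(t-\zeta_i)$, with
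$k\ge0$ and $\zeta_i\in\mathbb C$. For $0\le j\le k$, let $\omega_j(t)$ be
the product of the $j$ largest of the numbers $|t-\zeta_i|$; thus
$\omega_0=1$. These weights are continuous, and
\begin{equation}\label{weights}
\omega_{i+j}\le\omega_i\omega_j,\qquad
\min\{1,\omega_j\}\le\omega_i\ \ (i\le j),\qquad
|\pi^{(j)}|\le k!\,\omega_{k-j}.
\end{equation}
The next lemma is an elementary substitute, in finite smoothness, for the
Malgrange preparation theorem.

\begin{lemma}\label{prep}
Let $v\in C^k(J)$ be real, with $|v^{(k)}-1|\le\varepsilon$. There is a real
monic polynomial $\pi$ of degree $k$ whose weights satisfy
\[
|v^{(j)}-\pi^{(j)}/k!|\le\varepsilon\,\omega_{k-j}\quad\text{on }J,\qquad
0\le j\le k .
\]
\end{lemma}

\begin{proof}
We may assume $k\ge1$. Given a real monic $\pi$ of degree $k$, let $\nu_i$ be
the point of $J$ nearest to $\zeta_i$. Let $\pi^*$ be the real monic
polynomial of degree $k$ such that $v-\pi^*/k!$ vanishes at
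$\nu_1,\dots,\nu_k$, counted with multiplicity. By Newton's interpolation
formula, $\pi^*$ is a continuous symmetric function of
$(\nu_1,\dots,\nu_k)\in J^k$. So $\pi\mapsto\pi^*$ is continuous and has
bounded range. By Brouwer's theorem it has a fixed point $\pi$.

Put $g=v-\pi/k!$, and number the roots so that $\nu_1\le\dots\le\nu_k$. By
Rolle's theorem, $g^{(j)}$ has zeros $\nu_1'\le\dots\le\nu'_{k-j}$, counted
with multiplicity, with $\nu_i'\in[\nu_i,\nu_{i+j}]$. Since
$|g^{(k)}|\le\varepsilon$, the interpolation remainder formula gives
$|g^{(j)}(t)|\le\varepsilon\prod_i|t-\nu_i'|$. Bound $|t-\nu_i'|$ by
$|t-\nu_i|$ if $\nu_i'\le t$, and by $|t-\nu_{i+j}|$ otherwise. The indices
used are distinct, and $|t-\nu_i|\le|t-\zeta_i|$ for $t\in J$. Hence the
product is at most $\omega_{k-j}(t)$.
\end{proof}

Let $X$ be the Banach space of real functions $\eta\in L^\infty(J)$ which,
for each $j\le k$, are locally of class $W^{j,\infty}$ on
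$\{t\in J:\omega_j(t)>0\}$, and for which
\[
\|\eta\|_X=\max_{0\le j\le k}\|\omega_j\eta^{(j)}\|_\infty<\infty .
\]
For $v\in C^k(J)$ put
\[
D_v\eta=\sum_{j=0}^k\binom{k+1}{j}v^{(j)}\eta^{(k-j)} .
\]

\begin{lemma}\label{linear}
Let $\pi$ be real and monic of degree $k$. For every real $f\in L^\infty(J)$
there is $\eta\in X$ with $D_\pi\eta=f$ a.e.\ and
$\|\eta\|_X\le C(k)\|f\|_\infty$.
\end{lemma}

\begin{proof}
Normalize $\|f\|_\infty\le1$ and extend $f$ by zero to $\R$. Constants in
this proof depend only on $k$. We first allow $\pi$ and $\eta$ to be complex,
and assume that no root is real. Number the roots so that
$|\operatorname{Im}\zeta_1|\ge\dots\ge|\operatorname{Im}\zeta_k|>0$.

We have $D_\pi\xi'=(\pi\xi)^{(k+1)}$ and
$((t-\zeta)\xi)^{(p)}=(t-\zeta)\xi^{(p)}+p\,\xi^{(p-1)}$. Hence $\eta=\eta_k$
solves $D_\pi\eta=f$ if
\[
\eta_0=f,\qquad (t-\zeta_i)\eta_i'+(k+2-i)\eta_i=\eta_{i-1},\quad 1\le i\le k.
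\]
We construct $\eta_i\in W^{i,\infty}_{\rm loc}(\R)$ by induction, so that it
obeys the required bounds on $\R$ for the weights of $\zeta_1,\dots,\zeta_i$.

Suppose that $g=\eta_r$ has been constructed, where $r<k$. Let
$V_0,\dots,V_r$ be the weights of $\zeta_1,\dots,\zeta_r$, so that
$V_j|g^{(j)}|\le C$. Write $\zeta=\zeta_{r+1}$, $t_*=\operatorname{Re}\zeta$
and $p=k+1-r$. Any solution $\theta$ of $(t-\zeta)\theta'+p\theta=g$ satisfies
\begin{equation}\label{diffeq}
(t-\zeta)\theta^{(j+1)}+(p+j)\theta^{(j)}=g^{(j)},\qquad 0\le j\le r .
\end{equation}
Adding a multiple of $(t-\zeta)^{-p}$, we arrange that $\theta^{(r)}(t_*)=0$.
The ordering of the roots gives $|t_*-\zeta|V_j(t_*)\le V_{j+1}(t_*)$ for
$j<r$. Downward induction in \eqref{diffeq} therefore yields
\begin{equation}\label{init}
V_j(t_*)|\theta^{(j)}(t_*)|\le C,\qquad 0\le j\le r .
\end{equation}
We claim that
\begin{equation}\label{claim}
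V_j|\theta^{(j)}|\le C,\qquad |t-\zeta|\,V_j|\theta^{(j+1)}|\le C,\qquad
0\le j\le r .
\end{equation}
The second bound follows from the first and \eqref{diffeq}. We prove the
first by induction on $j$. Fix $t$. If $j\ge1$ and the $j$-th largest of
$|t-\zeta_1|,\dots,|t-\zeta_r|$ is at most $2|t-\zeta|$, then
$V_j(t)\le2|t-\zeta|V_{j-1}(t)$, and the second bound for $j-1$ applies.
Otherwise $V_j(s)\ge2^{-j}V_j(t)$ for all $s$ between $t_*$ and $t$, because
$|s-t|\le|t-\zeta|$. Integrating \eqref{diffeq}, we get
\[
(t-\zeta)^{p+j}\theta^{(j)}(t)=(t_*-\zeta)^{p+j}\theta^{(j)}(t_*)
+\int_{t_*}^t(s-\zeta)^{p+j-1}g^{(j)}(s)\,ds .
\]
Here $|s-\zeta|\le|t-\zeta|$ and $|t-t_*|\le|t-\zeta|$. So \eqref{init} and
the bound on $g^{(j)}$ give $|\theta^{(j)}(t)|\le C/V_j(t)$. This proves
\eqref{claim}. The weights of $\zeta_1,\dots,\zeta_{r+1}$ are
$\max\{V_j,|t-\zeta|V_{j-1}\}$, with the convention $V_{-1}=V_{r+1}=0$. Hence
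we may take $\eta_{r+1}=\theta$.

For a real $\pi$, apply this to the roots $\zeta_i+\sqrt{-1}\,\sigma$ and let
$\sigma\downarrow0$. The coefficients and the weights converge uniformly on
$J$. A subsequence of the solutions converges weakly$^*$ in $L^\infty(J)$,
and their $j$-th derivatives converge weakly$^*$ on compact subsets of
$\{\omega_j>0\}$. The equation and the bounds pass to the limit, and we take
the real part.
\end{proof}

We can now show that any small perturbation of $y^{(d)}$ is produced by a
change of the independent variable, provided one derivative of $y$ of order
between $1$ and $d-1$ stays away from zero.

\begin{proposition}\label{key}
Let $d\ge2$, $0\le k\le d-2$ and $B\ge2$. There are
$\varepsilon_2\in(0,1/2]$ and $C$, depending only on $d$ and $B$, with the
following property. Let $J=[s_0,s_1]$ and let $y\in W^{d,1}(J)$ satisfy
\begin{equation}\label{keyhyp}
|y^{(j)}|\le B\ \ (1\le j<d),\qquad |y^{(k+1)}-1|\le\varepsilon_2,\qquad
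|J|+\int_J|y^{(d)}|\le\varepsilon_2 .
\end{equation}
For every $g\in L^1(J)$ of sufficiently small norm there are
$\mu\in L^\infty(J)$ and absolutely continuous $Y_0,\dots,Y_{d-1}$ such that,
with $Y_d=y^{(d)}+g$,
\begin{gather*}
Y_0=y,\qquad Y_j'=\mu Y_{j+1}\quad(0\le j<d),\\
\|\mu-1\|_\infty+\sum_{j<d}\|Y_j-y^{(j)}\|_\infty\le C\|g\|_1 .
\end{gather*}
If $y^{(j)}(s_0)=0$ for $1\le j\le k$, then also $Y_j(s_0)=y^{(j)}(s_0)$ for
all $j<d$.
\end{proposition}

\begin{proof}
Apply Lemma~\ref{prep} to $v=\dot y$, and let $\pi$, $\omega_j$ and $X$ be
the resulting polynomial, weights and space. For $\eta\in X$ with
$\|\eta\|_X\le\varepsilon_2$, put $\lambda=1+\eta$ and $\mu=1/\lambda$. Away
from the roots of $\pi$ define
\[
P_j(\eta)=\Bigl(\lambda\frac{d}{dt}\Bigr)^jy,\qquad 0\le j\le k+1 .
\]
For $j\ge1$ this is a sum, with coefficients depending only on $j$, of terms
\begin{equation}\label{mono}
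y^{(i)}\lambda^{(n_1)}\cdots\lambda^{(n_j)},\qquad
1\le i\le j,\quad n_1+\dots+n_j=j-i .
\end{equation}
By Lemma~\ref{prep} and \eqref{weights}, for all
$\lambda_1,\dots,\lambda_j\in X$,
\begin{equation}\label{monobound}
|y^{(i)}|\le\min\{B,2\omega_{k+1-i}\}\le B\omega_{j-i},\qquad
\prod_l|\lambda_l^{(n_l)}|\le\frac{\prod_l\|\lambda_l\|_X}{\omega_{j-i}} .
\end{equation}
Thus $P_j$ is a polynomial map from $X$ to $L^\infty(J)$, with bounds that
depend only on $d$ and $B$, and $P_j(0)=y^{(j)}$. By Leibniz's rule, the
linear part of $P_{k+1}$ is $\sum_{i=0}^k(\eta v^{(i)})^{(k-i)}=D_v\eta$.
Hence
\[
P_{k+1}(\eta)=y^{(k+1)}+D_v\eta+Q(\eta),
\]
where $Q(0)=0$ and $Q$ has Lipschitz constant $C\varepsilon_2$ on the ball
$\|\eta\|_X\le\varepsilon_2$.

Let $\|g\|_1\le\varepsilon_2$. Define $Y_{d-1},\dots,Y_{k+1}$, in this order,
by
\[
Y_j(s)=y^{(j)}(s_0)+\int_{s_0}^s\mu Y_{j+1},
\]
and write $N(\eta)=Y_{k+1}$. By \eqref{keyhyp}, each of these functions
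depends on $\eta$ with Lipschitz constant $C\varepsilon_2$ in the supremum
norm. For $\eta=0$ it differs from $y^{(j)}$ by at most $\|g\|_1$.

We solve $P_{k+1}(\eta)=N(\eta)$, that is,
\[
\tfrac1{k!}D_\pi\eta=\Phi(\eta):=
\bigl(\tfrac1{k!}D_\pi-D_v\bigr)\eta-Q(\eta)+N(\eta)-y^{(k+1)} .
\]
By Lemma~\ref{prep}, the operator $\frac1{k!}D_\pi-D_v:X\to L^\infty$ has
norm at most $2^{k+1}\varepsilon_2$. So $\Phi$ has Lipschitz constant
$C\varepsilon_2$ on the ball, and $\|\Phi(0)\|_\infty\le\|g\|_1$. We use the
iteration of Graves \cite{Graves}. Put $\eta^0=0$, and use
Lemma~\ref{linear} to solve
\[
\tfrac1{k!}D_\pi\eta^1=\Phi(0),\qquad
\tfrac1{k!}D_\pi(\eta^{l+1}-\eta^l)=\Phi(\eta^l)-\Phi(\eta^{l-1}).
\]
For $\varepsilon_2=\varepsilon_2(d,B)$ small, each increment has at most half
the norm of the preceding one. For small $\|g\|_1$ the iterates stay in the
ball and converge to a solution with $\|\eta\|_X\le C\|g\|_1$. Put
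$Y_j=P_j(\eta)$ for $j\le k$. The stated estimate follows. For $j\le k$, the
function $Y_j$ is locally Lipschitz away from the roots of $\pi$, with
bounded derivative $\mu Y_{j+1}$.

To see that these $Y_j$ are Lipschitz on all of $J$, it is enough to show
that each term \eqref{mono} with $j\le k$ has a limit at each root
$\zeta\in J$. If $\omega_{j-i+1}(\zeta)>0$, then $\lambda$ is of class
$W^{j-i+1,\infty}$ near $\zeta$, and the term is continuous. If
$\omega_{j-i+1}(\zeta)=0$, then by \eqref{monobound} the term is at most
$C\omega_{k+1-i}/\omega_{j-i}$ in absolute value. This quotient is a product
of $k+1-j\ge1$ distances, each of which tends to zero at $\zeta$.

Finally, let $y^{(j)}(s_0)=0$ for $1\le j\le k$, so that
$y(s)-y(s_0)=O((s-s_0)^{k+1})$. Suppose there is a least $j\in\{1,\dots,k\}$
with $Y_j(s_0)\ne0$. Integrating $j$ times gives
$|y(s)-y(s_0)|\ge c(s-s_0)^j$ near $s_0$, with $c>0$, which is a
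contradiction. For $j>k$ the initial values are correct by construction.
\end{proof}

\section{Regularity result}\label{sec:reg}

\begin{theorem}\label{main}
Let $m,n\ge1$ and let $S$ be a set of variables.
\begin{enumerate}
\item[(i)] Suppose that $S$ has at most one element, or that
$S\subset S_{\rm top}$. If $\cL$ satisfies $(H)$, then every minimizer
$x\in W^{m,1}$ of \eqref{Pm} that satisfies $(T_S)$ belongs to
$W^{m,\infty}$.
\item[(ii)] For every other $S$ this is false. More precisely, there are an
interval, boundary data and a polynomial Lagrangian $\cL\ge|w|^2$, uniformly
convex in $w$ and depending only on $w$ and two variables of $S$, such that
$\min_{W^{m,1}}\cJ<\inf_{W^{m,\infty}}\cJ$.
\end{enumerate}
\end{theorem}

\begin{remark}
We compare (i) with the theorem of \cite{ST}. By Ekeland's principle, a $C^1$
function that is bounded below has arbitrarily small gradients. So for
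Lagrangians bounded below, \eqref{SAT} has to be read with $c_2\le0$ allowed.
It then implies $(H)$. Indeed, for $w\ne0$ the same principle gives $w'$ with
$|w'-w|\le|w|/2$ and $|\cL_w(z,w')|\le2(\cL(z,w)-\inf\cL)/|w|$, so $\cL$
grows at least quadratically.

For an autonomous second-order problem, an $L^1$ majorant of
$\partial\cL/\partial x$ for $x$ in a ball of fixed radius about $x(t)$ gives
$(T_{S_{\rm top}})$. For $n=1$, the analogous majorant of
$\partial\cL/\partial\dot x$ gives $(T_{\{x^0\}})$. Either one is therefore
enough, and $\partial\cL/\partial\ddot x$ need not exist.
\end{remark}

\begin{example}
Let $n=1$ and $0\le j<m$. For every Lagrangian $\cL(x^{(j)},x^{(m)})$ that
satisfies $(H)$, all minimizers are in $W^{m,\infty}$. This covers the
polynomial $\ddot x^2+x^2\ddot x^{22}$, for which \eqref{TM} fails with
$q=x$. It also covers
\[
A(x)\,|x^{(m)}|^{P(x)}+V(x)
\]
for arbitrary bounded Borel functions $A$, $P$, $V$ with $\inf A>0$ and
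$\inf P>1$. For the special case of higher-order Bernoulli functionals,
optimal regularity is studied in several independent variables in \cite{DHN}.
\end{example}

Theorem~\ref{main}(i), Remark~\ref{rem:T} and the existence theorem recalled
in the Introduction give the following consequence.

\begin{corollary}
Let $S$ be as in Theorem~\ref{main}(i). Let $\cL$ satisfy $(H)$, and be lower
semicontinuous and convex in $w$. Suppose that $\cL$ is $C^1$ in the
variables $q\notin S$ and satisfies \eqref{TM} for these $q$, uniformly for
$z$ in bounded sets. Then, for all boundary data,
\[
\min_{W^{m,1}}\cJ=\min_{W^{m,\infty}}\cJ .
\]
\end{corollary}

\begin{example}\label{gap}
Let $p$ and $q$ be distinct variables, not both in $S_{\rm top}$. Name them
so that $p\notin S_{\rm top}$ and $q=x_i^{m-d}$ with $1\le d\le m$, and so
that $p$ has the lower order if both belong to the component $x_i$. We show
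that
\[
\cL=|w|^2+\bigl((q-1)^3-p^{3d-1}\bigr)^2|w|^{18d}
\]
has a Lavrentiev gap on $[0,b]$ for small $b$. The Lagrangian is modelled on
those of \cite{CV90,Sarychev}, and the argument is Mani\`a's \cite{Mania}.

We first find $\bar x$ along which $p(0)=0$, $\dot p(0)=1$ and
$q=1+p^{d-1/3}$. If $p$ is the time, or belongs to another component, take
$p(t)=t$. If $q=p^{(\nu)}$, take a local solution of
$p^{(\nu)}=1+|p|^{d-1/3}$ with $p(0)=0$ and $\dot p(0)=1$; the last condition
is automatic for $\nu=1$. Then obtain $\bar x$ by integration, setting unused
components equal to zero. Since $r\mapsto|r|^{d-1/3}$ is $C^{d-1}$, we have
$p\in C^d$ in all cases. Hence $q-1$ and its derivatives of order less than
$d$ vanish at $0$, and $q^{(d)}=O(t^{-1/3})$. Thus $\cJ[\bar x]=O(b^{1/3})$.

Suppose that $x\in W^{m,\infty}$ has the boundary data of $\bar x$ and that
$\cJ[x]\le1$. From now on $p$ and $q$ are evaluated along $x$. The function
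$\dot p$ is either $1$ or a coordinate of the jet, and $\|w\|_2\le1$. So
$p(t)\ge t/2$ on $[0,b]$ if $b$ is small, independently of $x$. Put
$\theta(t)=(t/2)^{d-1/3}$. We have $q(t)-1=O(t^d)$ near $0$, while
$q(b)-1=p(b)^{d-1/3}\ge\theta(b)$. So there is a first $\tau\in(0,b)$ with
$|q(\tau)-1|=\theta(\tau)/2$. On $(0,\tau)$ we have
$|(q-1)^3-p^{3d-1}|\ge ct^{3d-1}$, and Taylor's formula gives
$\int_0^\tau|w|\ge c\tau^{2/3}$. By H\"older's inequality,
\[
c\,\tau^{12d}\le\Bigl(\int_0^\tau|w|\Bigr)^{18d}
\le\int_0^\tau t^{6d-2}|w|^{18d}\,dt\,
\Bigl(\int_0^\tau t^{-\frac{6d-2}{18d-1}}\,dt\Bigr)^{18d-1}
\le C\,\tau^{12d+1},
\]
where $c,C>0$ depend only on $d$. This is impossible for small $b$. Hence
$\inf_{W^{m,\infty}}\cJ\ge1>\cJ[\bar x]$.
\end{example}

\begin{proof}[Proof of Theorem~\ref{main}]
Part (ii) follows from Example~\ref{gap}. There a minimizer exists by
Tonelli's theorem, and it satisfies $(T_S)$ with $\kappa=0$.

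For part (i), we write $\delta=\int_E(1+|w|)$ for sets $E\subset[a,b]$ of
positive measure, and aim at the inequality
\begin{equation}\label{goal}
\int_E\ell\le C\delta .
\end{equation}
Suppose that \eqref{goal} holds for all subsets $E$ of a set $\Omega$ that
have sufficiently small measure. Then $\ell\le C(1+|w|)$ a.e.\ on $\Omega$.
By $(H)$, $w$ is essentially bounded on $\Omega$, with a bound that depends
only on $C$ and $\Theta$. How small $E$ has to be plays no role in this
bound. Since $(T_S)$ gets weaker as $S$ grows, there are three cases.

\medskip\noindent\textbf{Case A: $S=\{t\}$.}
Apply Lemma~\ref{needle} with $G=[a,b]$ and $A=\{|w|\le M\}$, where $M$ is
large. For small $E$, Brouwer's theorem gives $\alpha$ with
$\cM u_\alpha=\cM(w\chi_E)$ and $|\alpha|\le C\delta$. Take $\mu=1$ and
$U=w-w\chi_E+u_\alpha$. The first $m$ moments of $U-w$ vanish, so the arc
that starts at $z(a)$ ends at $z(b)$. Minimality, \eqref{gron} and
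\eqref{cost}, with $E'=E\cup\{u_\alpha\ne0\}$, give \eqref{goal}.

\medskip\noindent\textbf{Case B: $S=S_{\rm top}$.}
Write $z=(\xi,p)$ with $p=x^{m-1}$. The equations of an arc are
$\xi'=\mu f(\xi,p)$ and $p'=\mu U$, where
$f(\xi,p)=\mathsf A\xi+\mathsf Bp+(1,0,\dots,0)$ with constant matrices
$\mathsf A$, $\mathsf B$. Put $\psi(s)=e^{(b-s)\mathsf A}f(z(s))$, and let
$V$ be the span of $\psi([a,b])$. Since $\psi$ is continuous, we can fix
$M\ge1$ and density points $\tau_i$ of $A=\{|w|\le M\}$ such that the vectors
$\psi(\tau_i)$ form a basis of $V$.

The time coordinate of $\psi$ is $1$, so $V$ has a complement $V'$ contained
in the hyperplane $\{t=0\}$ of the $\xi$-space. Fix distinct points
$\sigma_1,\dots,\sigma_{m-1}\in(a,b)$. By the Vandermonde determinant, each
$\beta\in V'$ is uniquely of the form
$\sum_le^{(b-\sigma_l)\mathsf A}\mathsf B\beta_l$ with $\beta_l\in\R^n$.

Let $E\subset\{|w|>M\}$ be small. Take $\alpha=\sum_i\alpha_i\psi(\tau_i)\in V$
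and $\beta\in V'$ with $|\alpha|\le R_1$ and $|\beta|\le R_2$; the radii are
fixed below. Starting from $z(a)$, use $\mu=1+\eta$ and $U=w/\mu$, where
\[
\eta=(|w|-1)\chi_E+\tfrac12\sum_i\operatorname{sgn}(\alpha_i)\,
\chi_{A(\tau_i,2\delta|\alpha_i|)} .
\]
In addition, insert at each $\sigma_l$ a parameter interval of length
$\delta$ on which $\mu=1$, with $U=4\beta_l$ on its first half and
$U=-4\beta_l$ on its second half. Outside the insertions the coordinate $p$
is unchanged.

Let $\Delta$ be the deviation of the $\xi$-coordinate from that of $z$, where
$z$ is held at $z(\sigma_l)$ during the $l$-th insertion. Outside the
insertions,
\[
\Delta'=\mathsf A\Delta+\eta f(z)+\eta\mathsf A\Delta .
\]
Across the $l$-th insertion, $\Delta$ changes by
$\delta f(z(\sigma_l))+\delta^2\mathsf B\beta_l+O(\delta\sup|\Delta|)$. If
$\delta(1+R_1+R_2)\le1$, it follows that
$\|\eta\|_1+\sup|\Delta|\le C(1+R_1)\delta$ and that
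\[
\Bigl|\Delta(b)-\int_a^b\eta\psi-\delta\sum_l\psi(\sigma_l)-\delta^2\beta\Bigr|
\le C(1+R_1)^2\delta^2,
\]
with $C$ independent of $R_1$, $R_2$ and $E$. The integral and the sum belong
to $V$. Write $\Delta(b)=\delta\Gamma_1+\delta^2\Gamma_2$ with
$\Gamma_1\in V$ and $\Gamma_2\in V'$. Then $(\Gamma_1,\Gamma_2)$ is
continuous in $(\alpha,\beta)$, and
\[
|\Gamma_1-\alpha|\le C_0+o(1),\qquad |\Gamma_2-\beta|\le C_0(1+R_1)^2 .
\]
Here $C_0$ is independent of $R_1$, $R_2$ and $E$, and $o(1)\to0$ uniformly
as $\delta\to0$ for fixed radii. Take $R_1=C_0+1$ and $R_2=C_0(1+R_1)^2$. For
small $\delta$, Brouwer's theorem gives $(\alpha,\beta)$ with $\Delta(b)=0$.

On $\{\eta\ne0\}$ and on the insertions, $Z$ and $U$ are bounded
independently of $E$, and the integral of $\mu$ is at most $C\delta$.
Elsewhere $\mu=1$, $U=w$, and $(T_S)$ applies. So the cost is at most
$\int_{[a,b]\setminus E}\ell+C\delta$, and \eqref{goal} follows.

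\medskip\noindent\textbf{Case C: $S=\{x_i^{m-d}\}$ with $2\le d\le m$.}
We may assume $i=1$. Put $y=x_1^{(m-d)}$, so that $y^{(d)}=w_1$, and define
the continuous function
\[
\rho(t)=\max_{1\le j<d}|y^{(j)}(t)|^{1/(d-j)} .
\]
On $\{\rho=0\}$ we have $y^{(d-1)}=0$, and hence $w_1=0$ a.e. If $n\ge2$ and
$E\subset\{w_1=0\}$, apply the construction of Case A to the last $n-1$
components only. It leaves $x_1$ unchanged, so it gives \eqref{goal}. Thus,
for every $n$, $w$ is essentially bounded on $\{\rho=0\}$.

If $\dot y\equiv0$, we are done. Otherwise fix $t_1\in(a,b)$ with
$\dot y(t_1)\ne0$. The hypotheses are invariant under time reversal, so it is
enough to bound $w$ on $[a,t_1]$. Fix a short interval
$G=[t_2,t_3]\subset(t_1,b)$ on which Lemma~\ref{repair} applies, with a set
$A$ on which $w$ is bounded. We call the coordinates
$x_1^{m-d},\dots,x_1^{m-1}$ \emph{active}.

\medskip\noindent\emph{Step 1: errors in the other coordinates have a linear
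price.} There are $\delta_0>0$ and $C$ with the following property. Let
$I=[s,s']\subset[a,t_2]$. If an arc goes from $z(s)$ to $z(s')+e$, where the
active coordinates of $e$ vanish and $|e|\le\delta_0$, then
\begin{equation}\label{price}
\int_I\ell\le(\text{cost of the arc})+C|e| .
\end{equation}
To prove this, continue the arc over $[s',t_2]$ with $\mu=1$ and $U=w$. Its
deviation from $z$ solves a homogeneous linear equation with constant
coefficients. It therefore stays of size at most $C|e|$, and its active
coordinates stay zero. Use Lemma~\ref{repair} on $G$ to return to $z(t_3)$.
By \eqref{cost}, the continuation costs at most $\int_{s'}^{t_3}\ell+C|e|$.
Minimality gives \eqref{price}.

\medskip\noindent\emph{Step 2: an energy estimate.} For every interval
$I=[s,s']\subset[a,t_2]$ and every $t_0\in I$,
\begin{equation}\label{energy}
\int_I(1+|w|+\ell)+\max_I\rho\le C\bigl(|I|+\rho(t_0)\bigr).
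\end{equation}
Put $R=|I|+\rho(t_0)+\int_I|w|$, which we may assume positive. Successive
integrations give $|y^{(j)}|\le dR^{d-j}$ on $I$ for $1\le j<d$, and
$|y(s')-y(s)|\le dR^d$. In particular, $\max_I\rho\le dR$.

Let $H$ be the polynomial of degree less than $2d$ whose derivatives of
orders $0,\dots,d-1$ at $0$ and at $R$ are those of $y$ at $s$ and at $s'$,
respectively. The polynomial $\sigma\mapsto R^{-d}(H(R\sigma)-y(s))$ has
Hermite data bounded by $d$ at $0$ and $1$. Hence $|H^{(d)}|\le C(d)$ on
$[0,R]$. Consider the arc on $[0,R]$ that starts at $z(s)$, with $\mu=1$ and
$U=(H^{(d)},0,\dots,0)$. For $R\le1$ it costs at most $CR$. It ends at
$z(s')+e$, where $|e|\le CR$ and the active coordinates of $e$ vanish.

So \eqref{price} gives $\int_I\ell\le CR$ when $R$ is below a fixed
threshold. For larger $R$ the same bound holds because $\ell\in L^1$. By
$(H)$ we have $C|w|\le\ell/2+C'$. The term $C\int_I|w|$ can therefore be
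absorbed in the left-hand side, and \eqref{energy} follows.

\medskip\noindent\emph{Step 3: variations at the scale $\rho$.} Put $a'=a$ if
$\rho(a)=0$. Otherwise fix $a'\in(a,t_1)$ close to $a$, as specified in
Step~5. Let $t_0\in[a',t_1]$ and suppose that $r=\rho(t_0)>0$. In this step
and the next, all constants are independent of $t_0$.

There is $\gamma_0\in(0,1]$ such that
$[t_0-\gamma_0r,t_0+\gamma_0r]\subset[a,t_2]$. This is because $\rho$ is
bounded and, when $\rho(a)=0$, \eqref{energy} gives $r\le C(t_0-a)$. For
$|s|\le\gamma_0$ set
\[
\hat y(s)=r^{-d}\bigl(y(t_0+rs)-y(t_0)\bigr),\qquad \hat w(s)=w(t_0+rs).
\]
Then $\hat y^{(d)}=\hat w_1$, and $|\hat y^{(j)}(0)|\le1$ for $j<d$, with
equality for some $j=k+1\in\{1,\dots,d-1\}$. By \eqref{energy},
$\int_{-\gamma_0}^{\gamma_0}\ell(t_0+rs)\,ds\le C$. By $(H)$, the functions
$\hat w$ are therefore equi-integrable as $t_0$ varies. It follows that the
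functions $\hat y^{(j)}$, $j<d$, are uniformly bounded and equicontinuous. We
can thus fix $\gamma\in(0,\gamma_0]$ such that $\hat y$ or $-\hat y$
satisfies \eqref{keyhyp} on $[-\gamma,\gamma]$, with $B=2$.

Since $|\hat y^{(k+1)}|\ge1/2$, the $k$-th differences of $\hat y'$ with step
$\gamma/(4d)$ are bounded away from zero. Hence each of the intervals
$[-\gamma,-3\gamma/4]$ and $[\gamma/2,3\gamma/4]$ contains a point where
$|\hat y'|\ge c>0$. By equicontinuity and equi-integrability, we can fix
$B'$, and then $h$, so that there are intervals
\[
G_-\subset[-\gamma,-\gamma/2],\qquad G_+\subset[\gamma/2,\gamma]
\]
of length $h$ on which the jet of $\hat y$ is bounded by $B'$,
$|\hat y'|\ge1/B'$, and $\int_{G_\pm}|\hat w|\le\varepsilon_1(d,1,B')$.
Lemma~\ref{repair}, with $(d,1)$ in place of $(m,n)$, then applies to
$\hat y$ on $G_\pm$. We use it with $A=G_\pm\cap\{|\hat w|\le2/h\}$, which
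has measure at least $h/2$.

Let $E\subset[t_0-\gamma r/2,t_0+\gamma r/2]$ be small, and put
$g(s)=-(w_1\chi_E)(t_0+rs)$. Then $\|g\|_1\le\delta/r$. Apply
Proposition~\ref{key} on the interval $J$ between $G_-$ and $G_+$, changing
all signs if necessary. At the two ends of $J$, the resulting functions $Y_j$
differ from $\hat y^{(j)}$ by at most $C\delta/r$, and $Y_0=\hat y$. Use
Lemma~\ref{repair} on $G_-$ and on $G_+$ to join these values to the
derivatives of $\hat y$ at the outer ends of $G_\pm$. On the rest of
$[-\gamma,\gamma]$ change nothing.

Scaling back to $I=[t_0-\gamma r,t_0+\gamma r]$, we obtain functions $\mu$
and $u$, and absolutely continuous $Y_0,\dots,Y_{d-1}$, such that, with
$Y_d=w_1\chi_{I\setminus E}+u$,
\begin{equation}\label{local}
\begin{gathered}
Y_0=y,\qquad Y_j'=\mu Y_{j+1},\qquad Y_j=y^{(j)}\text{ on }\partial I
\qquad(0\le j<d),\\
|u|\le1,\qquad |w|\le C\text{ on }\{u\ne0\},\qquad
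r\|\mu-1\|_\infty+|\{u\ne0\}|\le C\delta .
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 4: comparison.} Let $(Z,U,\mu)$ be the arc on $I$
that agrees with $z$ at the left end and has
$U=w\chi_{I\setminus E}+(u,0,\dots,0)$. Its active coordinates are the
functions $Y_j$. So its $y$-coordinate is $y$, and its active coordinates
agree with those of $z$ at the right end. By \eqref{energy},
$\int_I(1+|w|+\ell)\le Cr$. Together with \eqref{local}, this gives
\[
\|\mu-1\|_\infty\int_I(1+|w|+\ell)\le C\delta .
\]
Hence $\|Z-z\|_\infty\le C\delta$ by \eqref{gron}. By \eqref{cost}, with
$E'=E\cup\{u\ne0\}$, the arc costs at most $\int_{I\setminus E}\ell+C\delta$.
Now \eqref{price} gives \eqref{goal}, with $C$ independent of $t_0$.

Thus every point of $[a',t_1]\cap\{\rho>0\}$ has a neighbourhood on which $w$
is essentially bounded, always by the same constant. Countably many of these
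neighbourhoods cover the set. Hence $w\in L^\infty(a',t_1)$.

\medskip\noindent\emph{Step 5: the end point when $\rho(a)>0$.} Let $k+1$ be
the least $j\ge1$ with $y^{(j)}(a)\ne0$; then $k\le d-2$. Choose $a'$ so
close to $a$ that $\dot y(a')\ne0$ and that $y/y^{(k+1)}(a)$ satisfies
\eqref{keyhyp} on $J=[a,a']$ for some $B$. Lemma~\ref{repair} applies to $y$
on a short interval $[a',a'+h]\subset[a,t_2]$, with a set $A$ on which $w$ is
bounded.

For small $E\subset J$, apply Proposition~\ref{key} to $y/y^{(k+1)}(a)$, with
$g=-w_1\chi_E/y^{(k+1)}(a)$. By the last assertion of that proposition, the
values at $a$ are unchanged. So a correction is needed only on the right, and
Lemma~\ref{repair} provides it. We obtain \eqref{local} on the fixed interval
$I=[a,a'+h]$, with $r=1$. The comparison of Step~4 gives \eqref{goal}. Hence
$w\in L^\infty(a,a')$, and the proof is complete.
\end{proof}

\section{Conclusions}

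For locally bounded superlinear Borel Lagrangians of any order and in any
dimension, we have found exactly which variables can be exempted from the
Tonelli--Morrey condition $(T_S)$. Besides the known choices, namely the time
and the derivatives of order $m-1$, one may exempt any single intermediate
variable. Every other choice allows a Lavrentiev gap, even for polynomial
Lagrangians. In particular, a scalar autonomous second-order problem in this
class can have a singular minimizer only if its Lagrangian depends on both
$x$ and $\dot x$, and the condition fails along that minimizer in each of the
two variables separately.

\end{document}
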